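# On the Limits of Topology-Free Rank Inequalities for the Max Stable Set Problem on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank inequalities are the valid inequalities with binary coefficients for the maximum stable set problem. Coniglio and Gualandi found experimentally that those with a small right-hand side often give a better bound than Lovász's Theta function, and suggested using them as cutting planes. We study both matters on the random graph $G(n,p)$, for all $p\le 1/2$ with $np\to\infty$. The results below hold with high probability.

We first determine the bound given by all rank inequalities with right-hand side at most $k$. It equals $e^{1+O(p)+o(1)}\,n(1-p)^{k/2}$ for $k$ ranging from about $8\ln\ln(np)/p$ up to about the stability number $\alpha$. It thus overtakes the Theta function at $k=(1/2+o(1))\alpha$.

Our main result concerns cutting planes. Start from the Theta body together with all rank inequalities with right-hand side at most $\gamma\alpha$, for a fixed $\gamma<1$. Then add, one at a time, rank inequalities that are Chvátal–Gomory or split cuts for the current relaxation, with arbitrary disjunctions. We prove that $\exp(\Omega(\ln^2(np)/p))$ cuts are needed to bring the bound within any constant factor of $\alpha$. Plain enumeration matches this up to the constant in the exponent. For $G(n,1/2)$, the number of cuts is $n^{\Theta(\log n)}$.

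**Keywords and phrases** Maximum stable set problem, rank inequalities, split cuts, cutting-plane proofs, random graphs, Lovász Theta function

## 1 Introduction

Consider a graph $G=(V,E)$ on $n$ vertices, with stability number $\alpha(G)$. Write $STAB(G)$ for the convex hull of the incidence vectors of its stable sets. For $U\subseteq V$, let $\alpha(U):=\alpha(G[U])$ and $x(U):=\sum_{v\in U}x_v$. The *Rank Inequalities* (RIs) $x(U)\le\alpha(U)$, which go back to Chvátal [4], include the clique, hole, web and antiweb inequalities.

Coniglio and Gualandi [8, 9] proposed to restrict RIs by their right-hand side, leaving the topology of $G[U]$ free. Their stated goal was to decide whether the resulting bound is stronger than Lovász's Theta function $\vartheta(G)$. On many small sparse random graphs, it is. They also suggested that such RIs could become routine cutting planes for solving the problem to optimality. This leads to two questions. How large must the right-hand side be in order to beat $\vartheta(G)$? And how many further RIs must a cutting-plane method derive to close the remaining gap?

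We answer both questions asymptotically for random graphs. The right-hand side must reach half of the stability number. Moreover, even if the Theta body and all RIs with right-hand side up to $0.99\,\alpha(G)$ are given for free, the number of rank split cuts needed is at least a fixed power of the size of a plain enumeration tree.

The closest earlier work on the second question is by Chvátal [5]. His proof system derives statements $\alpha(W)\le t$ by branching on a vertex and by passing to subsets. He showed that it needs exponential size on random graphs of large constant average degree. Beame, Impagliazzo and Sabharwal [2] treated resolution and growing degrees, with exponents that fall short of the enumeration bound by powers of the degree. Atserias et al. [1] obtained tight bounds for regular resolution when the stability number is well below $n^{1/4}$. None of these systems can take linear combinations or round. For cutting planes, Chvátal, Cook and Hartmann [6] bounded the *depth* of stable set proofs, while Pudlák [17] and Dash [10] bounded the *length* of proofs for specially built systems of inequalities.

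Our system extends that of [5] by linear programming, rounding, and arbitrary split disjunctions. Its one restriction is that the cuts have binary coefficients. We are not aware of an earlier superpolynomial length bound for it on random graphs.

Section 2 states the results. Section 3 studies induced subgraphs with bounded stability number, Section 4 evaluates the closure, and Section 5 bounds the number of cuts. Section 6 concludes.

## 2 Rank closures and rank cutting-plane proofs

Besides the closure considered in [8], we use a stronger one.

▶ **Definition 1.** For an integer $k\ge1$, let
$$R_k(G):=\{x\in\mathbb R^V_+ : x(U)\le\alpha(U)\text{ for all }U\text{ with }\alpha(U)\le k\},$$
$$LOC_k(G):=\{x\in\mathbb R^V_+ : x|_U\in STAB(G[U])\text{ for all }U\text{ with }\alpha(U)\le k\}.$$
Let $\alpha_k(G)$ and $\alpha_k^{\rm loc}(G)$ be the maxima of $x(V)$ over these two sets.

Thus $LOC_k(G)\subseteq R_k(G)$ enforces every valid inequality, with any coefficients, whose support has stability number at most $k$. We write $TH(G)$ for the Theta body, over which the maximum of $x(V)$ is $\vartheta(G)$.

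As noted in [8], the single RI $x(V)\le\alpha(G)$ closes the gap, but recognizing it is as hard as the original problem. We therefore count cuts whose validity is certified from the current relaxation.

▶ **Definition 2.** Let $P\supseteq STAB(G)$. A *rank cutting-plane proof from $P$* is a sequence of inequalities $x(W_i)\le t_i$, with $W_i\subseteq V$ and $t_i\in\mathbb Z$, such that for each $i$ there is a $\pi\in\mathbb Z^V$ for which
$$x\in P,\quad x(W_j)\le t_j\ \text{ for all } j<i,\quad \pi x\in\mathbb Z\qquad\Longrightarrow\qquad x(W_i)<t_i+1 .$$
The pairs $(W_i,t_i)$ are its *lines*, and their number is its *length*.

By induction, every line is valid for $STAB(G)$, that is, $t_i\ge\alpha(W_i)$. The rule covers all Chvátal–Gomory cuts ($\pi=0$), lift-and-project cuts ($\pi$ a unit vector) and split cuts that have a binary left-hand side. The entries of $\pi$ are unbounded, and lines can be reused freely.

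From now on, $G=G(n,p)$ with $p=p(n)\le1/2$, and
$$\lambda:=-\ln(1-p),\qquad d:=\lambda n\to\infty,\qquad L:=\frac{\ln d}{\lambda}.$$
Note that $p\le\lambda\le\min\{2p,\ln 2\}$. "With high probability" (whp) means with probability tending to one. It is well known that $\alpha(G)=(2+o(1))L$ whp; see also Section 3.2.

For real $k>0$, let $M_k:=k\,e^{\lambda k/2-1}$, and let $a(\cdot)$ be the inverse of $k\mapsto M_k$. Thus $a(m)$ is the first-moment estimate of $\alpha(G(m,p))$. When $D=\lambda m$ is large, the definition gives
$$(2-o(1))\ln D\le\lambda a(m)\le2\ln D,\qquad a(me^y)\ge a(m)+y/\lambda\quad\text{for } y\ge0. \tag{1}$$

▶ **Theorem 3.** *Let $p\le1/2$ and $np\to\infty$. Whp, the following hold simultaneously for all integers $k\ge 1$.*

1. *If $8\ln\ln d/\lambda\le k\le a(n)$, then both $\alpha_k(G)$ and $\alpha^{\rm loc}_k(G)$ equal*
$$e^{1+O(p)+o(1)}\;n\,(1-p)^{k/2}.$$
*In this range, the largest $U$ with $\alpha(U)\le k$ has $e^{O(p)+o(1)}M_k$ vertices.*
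2. *For an absolute constant $C$, we have $\alpha_k(G)<\vartheta(G)$ if $\lambda k\ge\ln d+C$, and $\alpha_k(G)\ge\alpha_k^{\rm loc}(G)>\vartheta(G)$ if $\lambda k\le\ln d-C$.*

For $p\to0$, the first part is an asymptotic formula with leading constant $e$. In that case, RIs are asymptotically as strong as all valid inequalities on the same supports.

▶ **Theorem 4.** *Let $p\le1/2$ and $np\to\infty$, and fix $\gamma\in[0,1)$ and $K\ge1$. There is a $c=c(\gamma,K)>0$ such that, whp, the following hold.*

1. *For $1\le k\le\gamma\alpha(G)$, every rank cutting-plane proof from $LOC_k(G)\cap TH(G)$ that contains a line $x(V)\le t$ with $t\le K\alpha(G)$ has length at least $\exp(c\ln^2d/\lambda)$.*
2. *For $k\ge\max\{1,\lfloor\gamma\alpha(G)\rfloor\}$, there is a rank cutting-plane proof of $x(V)\le\alpha(G)$ from $R_k(G)$ of length at most $\exp\big((1-\gamma^2+o(1))\ln^2d/(2\lambda)\big)$.*

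The lower bound also applies to every weaker starting relaxation, such as $R_k(G)$ or $TH(G)$ alone.

We use the following facts on the Theta function, where $\overline G$ is the complement of $G$.

- **(T1)** If $p\le1/2$ and $np\to\infty$, then whp $\vartheta(G)=\Theta(\sqrt{n/p})$ and $\vartheta(\overline G)=\Theta(\sqrt{np})$, with absolute constants [7].
- **(T2)** $TH(G)=\{x\ge0: xy\le1\text{ for all }y\in TH(\overline G)\}$ [12, Section 9.3].
- **(T3)** A point $x$ lies in $TH(G)$ if and only if there are a unit vector $w_0$ and vectors $w_v$, orthogonal on adjacent vertices, with $x_v=\|w_v\|^2=w_0\cdot w_v$ [15].

Finally, $\overline N(S)$ denotes the set of vertices outside $S$ with no neighbor in $S$, and $\mathbf 1_S$ is the incidence vector of $S$.

## 3 Subgraphs with bounded stability number

The separation problem of [8] searches all induced subgraphs for one with unusually small stability number. To control this search by a union bound, we need a very small lower tail for $\alpha(G(m,p))$.

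Such tails were obtained by Bollobás [3] for dense graphs, and by Krivelevich, Sudakov, Vu and Wormald [14] for $p\gg m^{-2/5}\ln^{6/5}m$. Uniform estimates on stable sets also underlie the recent determination of the choice number of sparse random graphs by Wang and Zeng [20]; see also [21]. We claim no priority for estimates of this kind. We prove the version we need, which applies to very small subgraphs and has additive error $O(1)+o(1/p)$.

### 3.1 A lower tail

▶ **Theorem 5.** *There are absolute constants $C_0\ge1$ and $c_0>0$ such that, if $p\le1/2$, $D:=\lambda m\ge C_0$ and $C_0(1+D^{-1/5}/\lambda)\le t\le a(m)$, then*
$$\Pr[\alpha(G(m,p))\le a(m)-t]\le\exp\left(-c_0\,\frac{m^2\lambda^3t^2}{\ln^4D}\right).$$

As in [19], we count the edges that must be added to destroy all large stable sets. To bound this number, we plant a stable set and reveal a few of its vertices, which makes the others nearly independent. This use of conditioning is due to Montanari [16] and to Raghavendra and Tan [18].

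In this subsection, asymptotic notation refers to $D\to\infty$, uniformly in $p$. Put
$$\eta:=D^{-1/5}+10\lambda,\qquad\kappa:=\lfloor a(m)-2\eta/\lambda\rfloor,\qquad s:=\lceil D^{-1/3}/\lambda\rceil+1,\qquad\omega:=D^{-1/3}\ln^2D .$$
For large $D$,
$$(2-o(1))\ln D\le\lambda\kappa\le2\ln D,\qquad\lambda s\le\min\{2,\eta/5\},\qquad\frac{\kappa e^{\lambda\kappa/2}}{em}\le e^{-\eta}. \tag{2}$$

We begin with a second-moment computation of the kind used by Frieze [11].

▶ **Lemma 6.** *Let $J$ be the size of the intersection of two independent uniform $(\kappa-s)$-subsets of an $(m-s)$-set. Then $\ln\mathbb E\exp\big(\lambda sJ+\lambda\binom J2\big)=O(\kappa^2/m)$.*

**Proof.** Let $h:=\kappa-s=(1-o(1))\kappa$. The event $J=j$ contributes at most
$$b_j:=\binom hj^2\frac{j!}{(m-\kappa)^j}\,e^{\lambda j(s+j/2)}\le\frac1{j!}\left(\frac{C\kappa^2e^{\lambda j/2}}m\right)^j,$$
where $C$ is absolute. The terms with $j\le3/\lambda$ sum to $\exp(O(\kappa^2/m))$.

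For $3/\lambda<j\le h/2$, we have $j!\ge\lambda^{-j}$ and $e^{\lambda j/2}\le\sqrt D$. Hence $b_j\le(C(\lambda\kappa)^2D^{-1/2})^j\le D^{-j/3}$. As $j\ge5$, these terms sum to at most $1/D$.

For $j>h/2$, put $i:=h-j$, so that $s+j/2=(\kappa+s-i)/2$. Using $j!\le e\sqrt\kappa\,(\kappa/e)^j$, we get
$$b_j\le e\sqrt\kappa\left[\binom hi e^{-\lambda hi/8}\right]^2\left(\frac{\kappa e^{\lambda(\kappa+s)/2}}{e(m-\kappa)}\right)^j .$$
The square bracket is at most $(1+e^{-\lambda h/8})^h\le\exp(\kappa D^{-1/4+o(1)})=e^{o(\eta\kappa)}$. By (2) and $\kappa/m=o(\eta)$, the base of the last factor is at most $e^{-0.8\eta}$. These terms therefore sum to at most
$$e\kappa^{3/2}e^{-\eta\kappa/3}\le e\kappa^{3/2}e^{-\kappa D^{-1/5}/3}D^{-6}=O(D^{3/10-6}).$$
Since $1/D\le\kappa^2/m$, the claim follows. ◀

Let $v_1,\dots,v_\kappa$ be a uniform sequence of distinct vertices. Obtain $G^*$ from an independent copy of $G(m,p)$ by deleting all edges among them. Independently, choose $i\in\{1,\dots,s-1\}$ with probability $(s-i)/\binom s2$, which is at most $2/s$.

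Condition on $\mathcal F:=(i,G^*,v_1,\dots,v_{i-1})$. The vertices $v_i,\dots,v_\kappa$ remain exchangeable. Let $q$ be the conditional law of $v_i$, let $\nu$ be that of $(v_i,v_{i+1})$, and let $\nu_0:=q\otimes q$. Write $E^*$ for the set of ordered pairs adjacent in $G^*$, so that $\nu(E^*)=0$. The next lemma shows that the absence of an edge accounts for almost all the dependence between $v_i$ and $v_{i+1}$.

▶ **Lemma 7.** *We have*

1. $\mathbb E\,\mathrm{KL}(\nu\|\nu_0)\le\lambda+O(\lambda\omega)$;
2. $\mathbb E\,q(B)=O(\omega^2)$, *where* $B:=\{v:q_v>4e^2/m\}$;
3. $\mathbb E\,\nu_0(E^*)\ge p-O(p\omega)$.

**Proof.** Given $v_1,\dots,v_s$, the law of $G^*$ has density
$$\Lambda=\mathbb E_S\big[e^{\lambda\binom\kappa2}\mathbf 1\{S\text{ is stable}\}\big]$$
with respect to $G(m,p)$. Here $S$ is a uniform $\kappa$-set containing $v_1,\dots,v_s$. By Jensen's inequality and Lemma 6, the mutual information satisfies
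$$I(v_1,\dots,v_s;G^*)\le\ln\mathbb E_{G(m,p)}\Lambda^2=\ln\mathbb E\,e^{\lambda\binom{s+J}2}\le\lambda\tbinom s2+O(\kappa^2/m).$$
Let $g_j:=\ln m-H(v_j\mid G^*,v_1,\dots,v_{j-1})\ge0$, where $H$ denotes entropy. As $H(v_1,\dots,v_s)=s\ln m-O(s^2/m)$, the chain rule gives
$$\sum_{j=1}^sg_j\le\lambda\tbinom s2+O(\kappa^2/m). \tag{3}$$
By exchangeability, $g_{j+1}-g_j=I(v_j;v_{j+1}\mid G^*,v_1,\dots,v_{j-1})$. Therefore
$$\mathbb E\,\mathrm{KL}(\nu\|\nu_0)=\frac{\sum_{j<s}(s-j)(g_{j+1}-g_j)}{\binom s2}=\frac{\sum_{j\le s}g_j-sg_1}{\binom s2}\le\lambda+O\Big(\frac{\kappa^2}{ms^2}\Big).$$
This proves the first claim.

Let $Y:=\overline N(\{v_1,\dots,v_{i-1}\})$, taken in $G^*$. It contains the support of $q$. Put $w:=me^{-\lambda(i-1)}\ge m/e^2$ and $f_v:=wq_v$. Since $(\sqrt f-1)^2\le f\ln f-f+1$,
$$\Delta:=\frac1w\sum_{v\in Y}(\sqrt{f_v}-1)^2\le\ln w-H(q)-1+\frac{|Y|}w .$$
For fixed $i$, we have $\mathbb E|Y|\le w+\kappa$, and so
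$$0\le\mathbb E[\Delta\mid i]\le g_i-\lambda(i-1)+e^2\kappa/m.$$
The same computation applies with $i=s$. By (3), the right-hand sides for $i=1,\dots,s$ sum to $O(\kappa^2/m)$. Hence $\mathbb E\Delta=O(\kappa^2/(ms))=O(\omega^2)$. On $B$ we have $f_v>4$, and thus $f_v\le4(\sqrt{f_v}-1)^2$. So $q(B)\le4\Delta$, which proves the second claim.

For $v\in Y$, let $z_v:=\max\{0,1-f_v\}$. Then $\sum_{v\in Y} z_v^2\le4m\Delta$ and $f_uf_v\ge1-z_u-z_v$. It follows that
$$\nu_0(E^*)\ge w^{-2}\Big(|E^*\cap Y^2|-2\sum_{v\in Y}\deg_{G^*}(v)\,z_v\Big).$$
Counting only pairs outside the planted set gives $\mathbb E[\,|E^*\cap Y^2|\mid i\,]\ge(1-O(\kappa/m))\,pw^2$. Also $\mathbb E\sum_v\deg_{G^*}(v)^2\le2m^3p^2$. By Cauchy–Schwarz, the sum in the last display has expectation $O(m^2p\omega)$. The third claim follows. ◀

**Proof of Theorem 5.** We may assume that $a(m)-t\ge1$. For each graph $\Gamma$ on the $m$ vertices, fix a smallest set $F(\Gamma)$ of new edges whose addition brings the stability number down to at most $a(m)-t$. Let $F:=F(G^*)$, and let $F'$ consist of the ordered pairs that form an edge of $F$ and avoid $B$. Then $\nu_0(F')=O(|F|/m^2)$.

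Apply the variational inequality $\mathrm{KL}(\nu\|\nu_0)\ge\mathbb E_\nu\ln\phi-\ln\mathbb E_{\nu_0}\phi$, with $\phi$ equal to $0$ on $E^*$, to $2$ on $F'$, and to $1$ elsewhere. This gives
$$\mathrm{KL}(\nu\|\nu_0)\ge\nu(F')\ln2-\ln\big(1-\nu_0(E^*)+\nu_0(F')\big).$$
Take expectations, and use Jensen's inequality, Lemma 7, and the bound $-\ln(1-p+y)\ge\lambda-2y$ for $y\ge0$. The two terms $\lambda$ cancel, leaving
$$\mathbb E\,\nu(F')=O\big(\lambda\omega+\mathbb E|F|/m^2\big).$$

Start from $\{v_i,\dots,v_\kappa\}\setminus B$ and delete one end of each edge of $F$ that it spans. The result is stable in $G^*+F$. Its expected size gives
$$a(m)-t\ \ge\ \kappa-s-\kappa\,\mathbb E q(B)-\kappa^2\,\mathbb E\nu(F')\ \ge\ a(m)-O\Big(1+\frac{D^{-1/5}}\lambda\Big)-O\Big(\frac{\kappa^2\,\mathbb E|F|}{m^2}\Big).$$
For $C_0$ large enough, we obtain $\mathbb E|F|=\Omega(tm^2/\kappa^2)$.

Let $Z:=|F(G(m,p))|$. Changing one edge changes $|F(\cdot)|$ by at most one. Planting deletes at most $p\kappa^2=o(tm^2/\kappa^2)$ edges in expectation. Hence $\mathbb EZ\ge y:=c'tm^2/\kappa^2$ for an absolute $c'>0$.

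The increments of the edge-exposure martingale of $Z$ have the form $c_e(I_e-p)$. Here $I_e$ is the indicator of the edge $e$, and $c_e\in[-1,1]$ is determined by the earlier edges. Since $e^x\le1+x+x^2$ on $[-1,1]$, for $0\le\tau\le1$ we get
$$\Pr[Z=0]\le\mathbb Ee^{-\tau Z}\le\exp(-\tau y+\tau^2pm^2/2).$$
The choice $\tau:=y/(pm^2)=O(1/\ln D)$, together with (2), completes the proof. ◀

### 3.2 Consequences for all induced subgraphs

We return to $G=G(n,p)$ and to asymptotics as $d\to\infty$. We write $\chi$ for the chromatic number.

▶ **Proposition 8.** *Whp, the following hold for all $U\subseteq V$.*

1. *If $\lambda|U|\ge\ln^2d$, then $\alpha(U)\ge a(|U|)-y_0/\lambda$, where $y_0:=C_0(\lambda+(\ln d)^{-2/5})$.*
2. *If $|U|\le M$ and $\lambda M\ge\ln^4d$, then $\chi(G[U])\le(1+o(1))M/a(M)\le\lambda M$, uniformly in $M$.*

*Moreover, $(2-o(1))L\le\alpha(G)\le2L$.*

**Proof.** Let $D=\lambda m\ge\ln^2d$, and apply Theorem 5 with the smallest admissible $t$. A given $m$-set violates the first claim with probability at most $\exp(-c_0mD^{3/5}/\ln^4D)\le d^{-2m}$. There are at most $(en/m)^m\le d^m$ such sets, so the first claim holds whp.

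Taking $U=V$ gives the lower bound on $\alpha(G)$. For the upper bound, the expected number of stable sets of size $j=\lceil2L\rceil$ is at most $(en\,e^{-\lambda(j-1)/2}/j)^j=o(1)$.

Put $m_0:=\ln^2d/\lambda$ and $g:=\lceil4\ln^2d\rceil$. The probability that some set of size $u\le m_0$ spans at least $gu$ edges is at most
$$\sum_{1\le u\le m_0}\left[\frac{en}u\Big(\frac{eup}{2g}\Big)^g\right]^u\le\sum_{u\ge1}(de^{-g})^u=o(1),$$
where we used $eup/(2g)\le u/(em_0)$. Thus, whp, every set of at most $m_0$ vertices can be colored greedily with $2g$ colors.

Now let $|U|\le M$ and $D:=\lambda M\ge\ln^4d$. Remove maximum stable sets from $U$ one at a time.

- While more than $M/\ln^2D$ vertices remain, each removed set has size at least $(1-o(1))a(M)$, by the first claim and (1).
- After that, while more than $m_0$ vertices remain, each has size at least $1/\lambda$. This stage uses at most $D/\ln^2D$ colors.
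- The rest needs at most $2g=O(\sqrt D)$ colors.

Since $M/a(M)\sim D/(2\ln D)$, the last two contributions are negligible. ◀

## 4 The bound given by the closure

The following property of a relaxation is used in both main theorems.

▶ **Definition 9.** A convex set $P\subseteq\mathbb R^V$ is *$\xi$-loose* if it contains $\mathbf 1_T+z$ for every stable set $T$ and every $z$ with $0\le z\le\xi\mathbf 1_{\overline N(T)}$.

▶ **Lemma 10.** *Whp, $TH(G)$ is $\Omega(d^{-1/2})$-loose. Furthermore, whp, for every $k\ge8\ln\ln d/\lambda$, all sets $U$ with $\alpha(U)\le k$ have $|U|\le e^{y_0}M_k$, and $LOC_k(G)$ is $\xi_k$-loose with $\xi_k=e^{1-y_0-o(1)}(1-p)^{k/2}$.*

**Proof.** Let $0\le z\le\mathbf 1_{\overline N(T)}/\vartheta(\overline G)$. By (T2), $z\in TH(G)$. In its representation (T3), the vertices of $T$ and their neighbors have the zero vector. Assigning $w_0$ to the vertices of $T$ gives a representation of $\mathbf 1_T+z$. The first claim now follows from (T1).

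If $\lambda k\ge8\ln\ln d$, then $\lambda M_k\ge\ln^4d$. By Proposition 8 and (1), any $U$ with $|U|>e^{y_0}M_k$ has $\alpha(U)>k$. Hence, by Proposition 8 again, every $U$ with $\alpha(U)\le k$ satisfies
$$\chi(G[U])\le(1+o(1))e^{y_0}M_k/k=:1/\xi_k.$$
If $0\le z\le\xi_k\mathbf 1_{\overline N(T)}$, then $z|_U$ is therefore a convex combination of incidence vectors of stable subsets of $U\cap\overline N(T)$. Each of these subsets stays stable when $T\cap U$ is added. Thus $(\mathbf 1_T+z)|_U\in STAB(G[U])$. ◀

**Proof of Theorem 3.** Lemma 10 with $T=\emptyset$ gives $\alpha_k(G)\ge\alpha_k^{\rm loc}(G)\ge\xi_kn$. As $y_0=O(p)+o(1)$, this is the required lower bound.

For the upper bound, let $m:=\lfloor M_k\exp(-\lambda-k^{-1/2})\rfloor<n$. Arrange $V$ in a fixed cyclic order, and call an interval of $m$ vertices *bad* if its stability number exceeds $k$. An interval is bad with probability at most
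$$\binom m{k+1}e^{-\lambda\binom{k+1}2}\le\Big(\frac{em}ke^{-\lambda k/2}\Big)^{k+1}\le e^{-\lambda k-\sqrt k}.$$
By Markov's inequality, there are more than $ne^{-\lambda k}$ bad intervals with probability at most $e^{-\sqrt k}$. These probabilities sum to $o(1)$ over our range of $k$.

Let $x\in R_k(G)$. We have $x(U)\le k$ on intervals that are not bad, and $x(U)\le m$ on the others. Summing over all $n$ intervals and dividing by $m$ yields
$$x(V)\le\frac{nk}m+ne^{-\lambda k}=e^{1+\lambda+o(1)}\,n(1-p)^{k/2}.$$
Some interval is not bad, so the largest $U$ with $\alpha(U)\le k$ has between $m$ and $e^{y_0}M_k$ vertices. This proves the first part.

For the second part, (T1) gives $\vartheta(G)=\Theta(n/\sqrt d)$. For $\lambda k=\ln d+O(1)$, both closure bounds are $\Theta(ne^{-\lambda k/2})$, with absolute constants. The claim follows because both are nonincreasing in $k$. ◀

## 5 The length of rank cutting-plane proofs

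### 5.1 Enumeration

**Proof of Theorem 4, part 2.** We process pairs $(S,W)$ recursively, starting from $(\emptyset,V)$. If $\alpha(W)\le k$, then $x(W)\le\alpha(W)$ already holds on $R_k(G)$. Otherwise, pick $v\in W$ and process $(S,W\setminus\{v\})$ and $(S\cup\{v\},W\cap\overline N(\{v\}))$. The line $x(W)\le\alpha(W)$ then follows with $\pi x=x_v$, since $x_v=1$ forces the neighbors of $v$ to zero.

Each $S$ occurs in at most $n$ pairs that produce a line. Any such $S$ is stable and extends to a stable set with $k$ more vertices. So either $|S|\le(1-\gamma)L$, or $S$ is one of the at most $4^L$ subsets of a stable set whose size lies between $(1+\gamma-o(1))L$ and $2L$.

For $j=\tau L\le2L$, the expected number of stable $j$-sets is at most
$$\exp\Big(j\ln d+\frac1\lambda-\lambda\tbinom j2\Big)=\exp\big((\tau-\tau^2/2+o(1))L\ln d\big).$$
In both ranges, $\tau-\tau^2/2\le(1-\gamma^2)/2+o(1)$. Since $n$ and $4^L$ are both $\exp(o(L\ln d))$, Markov's inequality gives the result. ◀

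### 5.2 Two tools

The first tool lets us satisfy any disjunction with a point that is still well spread.

▶ **Observation 11.** *For every nonempty $A\subseteq V$ and every $\pi\in\mathbb Z^V$, there is a probability vector $u$ supported on $A$ with $\pi u\in\mathbb Z$ and all entries at most $2/|A|$.*

**Proof.** Let $\mu$ be an integer median of $\pi$ on $A$. The sets $\{v\in A:\pi_v\le\mu\}$ and $\{v\in A:\pi_v\ge\mu\}$ each contain at least half of $A$. Some convex combination $u$ of the uniform distributions on them has $\pi u=\mu$. ◀

The second says that, for any $W$, the vertices outside a small exceptional set act on $W$ as if their neighborhoods were fresh random sets.

▶ **Lemma 12.** *Whp, for every $W\subseteq V$ there is a set $X=X(W)$ with $|X|\le nd^{-1/2}$ such that every $T\subseteq V$ with $|T|\le L$ satisfies*
$$\Big|\,|W\cap\overline N(T)|-e^{-\lambda|T\setminus X|}\,|W\cap\overline N(T\cap X)|\,\Big|\le2nd^{-1/5}. \tag{4}$$

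**Proof.** Let $h:=\lceil d^{2/5}\rceil$, so that $hL\le nd^{-1/2}$. If the claim fails for $W$, we can successively choose sets $T_1,\dots,T_h$ of size at most $L$ such that $T_i$ violates (4) for $X=X_{i-1}:=T_1\cup\dots\cup T_{i-1}$.

Fix $W$ and $T_1,\dots,T_h$. At step $i$, expose all vertex pairs that meet $T_i$. This decides whether $T_i$ violates (4). The set $U:=W\cap\overline N(T_i\cap X_{i-1})$ is known before step $i$. The vertices of $U\setminus X_i$ then fall in $\overline N(T_i)$ independently, each with probability $e^{-\lambda|T_i\setminus X_{i-1}|}$. The vertices of $X_i$ affect the left-hand side of (4) by at most $|X_i|\le nd^{-1/5}$.

By Hoeffding's inequality, a violation at step $i$ has conditional probability at most $2\exp(-2nd^{-2/5})$. Each $T_i$ can be chosen in at most $(en/L)^L\le d^L\le\frac12\exp(nd^{-2/5})$ ways. The total failure probability is thus at most $2^n\exp(-hnd^{-2/5})\le(2/e)^n$. ◀

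### 5.3 The lower bound

We follow a random stable set $T$ through the proof. Some line must stand in a special relation to $T$, and no line can do so for many sets $T$. This counting scheme goes back to Chvátal [5] and Haken [13]. To handle linear combinations, rounding and splits, we test the lines on points $\mathbf 1_T+\sigma u$, where $\sigma$ is an integer and $u$ comes from Observation 11.

▶ **Proposition 13.** *Fix $0<\varepsilon\le1/20$ and $K\ge1$. Whp, for every $d^{-1+4\varepsilon}$-loose set $P$, every rank cutting-plane proof from $P$ that contains a line $x(V)\le t$ with $t\le KL$ has length at least*
$$\exp\Big(\frac{\varepsilon^4}{512K^2}\cdot\frac{\ln^2d}\lambda\Big).$$

**Proof.** Fix a graph with the properties in Proposition 8 and Lemma 12, and such a proof. Set
$$r:=\lfloor\varepsilon L\rfloor,\qquad b:=\frac{\varepsilon^2}{4K},\qquad\delta:=\frac{b^2}8 .$$

*Step 1: an extremal line.* Among the lines $(W,t)$ with $W\neq\emptyset$, let $(W_0,t_0)$ minimize
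$$t+\frac K{\varepsilon\lambda}\ln\frac n{|W|}.$$
The minimum is at most $KL$. Hence $t_0\le KL$ and $n_0:=|W_0|\ge nd^{-\varepsilon}$. By minimality and the choice of $b$, every line satisfies
$$|W|\ge n_0d^{-2b}\quad\Longrightarrow\quad t\ge t_0-\varepsilon L/2. \tag{5}$$

*Step 2: a random stable set.* Let $V_0:=W_0\setminus X(W_0)$. Since $n_0e^{-\lambda r}\ge nd^{-2\varepsilon}$, inequality (4) shows that every $S\subseteq V_0$ with $|S|\le r$ satisfies
$$\tfrac12n_0e^{-\lambda|S|}\le|V_0\cap\overline N(S)|\le2n_0e^{-\lambda|S|}. \tag{6}$$
So $V_0$ contains at least $\prod_{i=0}^{r-1}(n_0e^{-\lambda i}/2)$ ordered stable $r$-sets. For any $U\subseteq V$ and $j\le r$, at most $|U|^j\prod_{i=j}^{r-1}(2n_0e^{-\lambda i})$ of them have their first $j$ vertices in $U$.

Let $T$ be a uniform stable $r$-subset of $V_0$. By symmetry and a union bound over at most $2^r$ sets of positions,
$$\Pr\big[|T\cap U|\ge j\big]\le8^r\big(e^{\lambda j}|U|/n_0\big)^j. \tag{7}$$
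Note that $8^r=d^{o(L)}$.

*Step 3: every $T$ is caught by a line.* Put
$$\sigma:=t_0+1-r,\qquad M:=n_0d^{-\varepsilon-b},\qquad M':=\frac M{2K\ln d}.$$
The line $(W_0,t_0)$ is valid, so $t_0\ge r$ and $1\le\sigma\le KL$. Since $M\ge nd^{-3\varepsilon}$, for large $d$ we have
$$\frac{2\sigma}M\le\frac1{\lambda M'}\le d^{-1+4\varepsilon},\qquad nd^{-1/5}=o(M'). \tag{8}$$

Fix $T$. Call a line $(W,t)$ *critical* if $t<|W\cap T|+\sigma$, and call $|W\cap\overline N(T)|$ its *width*. The line *catches* $T$ if it is critical and its width lies between $M'$ and $M$.

The line $(W_0,t_0)$ is critical, and its width is at least $M$ by (6). Let $(W,t)$ be the first critical line of width at least $M$, and let $\pi$ be the vector that justifies it. Take $u$ from Observation 11 with $A=W\cap\overline N(T)$, and set
$$x:=\mathbf 1_T+\sigma u .$$
By (8), the entries of $\sigma u$ are at most $1/(\lambda M')\le d^{-1+4\varepsilon}$, so $x\in P$. Furthermore, $\pi x\in\mathbb Z$ and $x(W)=|W\cap T|+\sigma\ge t+1$. By Definition 2, $x$ must violate an earlier line $(W',t')$:
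$$|W'\cap T|+\sigma u(W')>t'. \tag{9}$$
As $u(W')\le1$, this line is critical. Hence $U:=W'\cap\overline N(T)$ has fewer than $M$ vertices.

The line is also valid, so $t'\ge|W'\cap T|+\alpha(U)$. With (9), this gives
$$\alpha(U)<\sigma u(W')\le\frac{|U|}{\lambda M'}.$$
If $|U|\le M'$, Proposition 8 would give $\chi(G[U])\le\lambda M'$, contradicting this inequality. Therefore $(W',t')$ catches $T$.

*Step 4: a line catches few sets $T$.* Fix a line $(W,t)$, and let
$$X:=X(W),\qquad j_1:=\lfloor\delta L\rfloor,\qquad j_2:=\lfloor bL/2\rfloor.$$
By (7),
$$\Pr\big[|T\cap X|\ge j_1\big]\le8^r\,d^{-(1/2-\varepsilon-\delta)j_1}\le d^{-\delta L/3}. \tag{10}$$

Suppose now that the line catches $T$ and that $Q:=T\cap X$ has fewer than $j_1$ vertices. Let $U_Q:=W\cap\overline N(Q)$. By (4) and (8),
$$|U_Q|=(1+o(1))\,e^{\lambda|T\setminus X|}\,|W\cap\overline N(T)|.$$
The exponential factor lies between $d^{\varepsilon-\delta}/2$ and $d^\varepsilon$, and the width lies between $M'$ and $M$. As $\delta<b$, we obtain
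$$n_0d^{-2b}\le|U_Q|\le2n_0d^{-b}. \tag{11}$$

Since $U_Q\subseteq W$, implication (5) gives $t\ge t_0-\varepsilon L/2$. The line is critical, so
$$|W\cap T|\ge t+1-\sigma\ge r-\varepsilon L/2.$$
Because $T$ is stable, $(W\cap T)\setminus Q\subseteq U_Q$. Thus $|T\cap U_Q|\ge r-\varepsilon L/2-\delta L\ge j_2$.

There are at most $(en/j_1)^{j_1}\le d^{\delta L}$ sets $Q$ with fewer than $j_1$ vertices. For each fixed $Q$ that satisfies (11), inequality (7) gives
$$\Pr\big[|T\cap U_Q|\ge j_2\big]\le8^r(2d^{-b/2})^{j_2}=d^{-(2\delta-o(1))L}.$$
Together with (10), the line catches $T$ with probability at most
$$d^{-\delta L/3}+d^{-(\delta-o(1))L}\le d^{-\delta L/4}.$$
By Step 3, every $T$ is caught, so there are at least $d^{\delta L/4}$ lines. Finally, $\delta/4=\varepsilon^4/(512K^2)$. ◀

**Proof of Theorem 4, part 1.** Increasing $\gamma$ only strengthens the claim, so assume $\gamma\ge3/4$. Put $\varepsilon:=(1-\gamma)/5$ and $k^*:=\lfloor2\gamma L\rfloor$. Whp $\alpha(G)\le2L$, so $k\le k^*$ and $LOC_k(G)\supseteq LOC_{k^*}(G)$.

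By Lemma 10, $LOC_k(G)\cap TH(G)$ is $\Omega(d^{-\gamma})$-loose. Since $-1+4\varepsilon=-\gamma-\varepsilon$, it is also $d^{-1+4\varepsilon}$-loose. Proposition 13, with $2K$ in place of $K$, completes the proof. ◀

## 6 Concluding remarks

On $G(n,p)$ with $p\le1/2$ and $np\to\infty$, RIs overtake the Theta function when their right-hand side reaches $(1/2+o(1))\alpha(G)$. The advantage observed in [8] for right-hand sides up to five therefore disappears as the average degree grows. Our estimates are asymptotic, and do not contradict the usefulness of these cuts on instances of the size tested there.

For any fixed $\gamma<1$, granting the Theta body and all RIs with right-hand side up to $\gamma\alpha(G)$ still leaves a shortest rank cutting-plane proof of length $\exp(\Theta(\ln^2(np)/p))$. By Proposition 13, a lower bound of this order holds for any starting relaxation that is $d^{-\beta}$-loose for a fixed $\beta<1$.

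Two questions are not settled here. The first is the constant in the exponent, in particular whether the value $(1-\gamma^2)/2$ attained by enumeration is optimal. The second is whether the lower bound extends to cuts with general coefficients. Our argument allows arbitrary coefficients in the disjunctions and in the starting relaxation, but it relies on the derived cuts being binary.
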